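# Hidden convex clusters and the limits of the excess mass approach

Claude

*Autonomous unpublished manuscript*

For classes built from convex sets in $\mathbf R^d$, the error of the empirical excess mass is known to be $O(n^{-1/2}\log n)$ if $d=3$ and $O(n^{-2/(d+1)})$ if $d\ge4$. We ask whether another method can do better when the model is correct. We consider bounded densities on a cube, without smoothness or margin conditions. Suppose that the contour cluster at the level of interest is convex. For $d=3$ the minimax risk is then at least of order $n^{-1/2}(\log n)^{3/4}$, and no estimator is root-$n$ consistent. For $d=4,5,6$ the empirical excess mass is minimax up to a constant. The excess mass test of unimodality has the optimal separation rate against densities whose clusters are unions of $m$ differences of convex sets, provided $4\le d\le 8m-6$. The proofs hide a thin signed layer along a random convex surface. For $d\ge8$, a single convex cluster containing a ball of fixed radius cannot be hidden at this rate.

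*Key words and phrases.* Excess mass, density contour cluster, convex sets, minimax lower bound, multimodality, local time.

## 1. Introduction

Let $F$ be a distribution on $\mathbf R^d$ with density $f$, and let $F_n$ be the empirical measure of $n$ independent observations from $F$. The *density contour cluster* at level $\lambda$ is $\Gamma_f(\lambda)=\{f\ge\lambda\}$, and the *excess mass* is $E_f(\lambda)=\int(f-\lambda)_+$. Building on Hartigan (1987) and Müller and Sawitzki (1991), Polonik (1995) studied, for a class of sets $\mathbb C$, the quantities

$$E_{f,\mathbb C}(\lambda)=\sup_{A\in\mathbb C}\,(F(A)-\lambda|A|),\qquad E_{n,\mathbb C}(\lambda)=\sup_{A\in\mathbb C}\,(F_n(A)-\lambda|A|),$$

where $|A|$ is Lebesgue measure. He regarded the assumption $\Gamma_f(\lambda)\in\mathbb C$ as a statistical model, which takes the place of smoothness assumptions. In this model $E_{n,\mathbb C}(\lambda)$ estimates $E_f(\lambda)$, and comparison with a larger class gives a test for multimodality.

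For convex sets in the plane, Polonik's Theorem 4.3 gives asymptotic normality at rate $n^{-1/2}$. From dimension three on, his Lemma 2.2 and Theorem 5.3 lead only to the rates $n^{-1/2}\log n$ ($d=3$) and $n^{-2/(d+1)}$ ($d\ge4$).

These rates come from bounds on the empirical process, and there are two reasons to expect that another procedure could beat them. First, a number is often easier to estimate than a set. The volume of the convex support of a uniform distribution, for example, can be estimated faster than $n^{-1/2}$ in every dimension (Gayraud (1997)). Second, for functionals with a kink, such as $\int(f-\lambda)_+$, bias correction typically gains a logarithmic factor over the plug-in estimator.

We show that little or nothing can be gained. If the cluster at the given level is convex, root-$n$ estimation is impossible already for $d=3$, and for $d=4,5,6$ not even a logarithm can be saved. In every dimension $d\ge4$, Polonik's test of unimodality has the optimal rate once the clusters of the alternative may have enough pieces.

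Section 2 presents the examples on which these statements rest, and shows that a restriction on the dimension is necessary for them. Section 3 treats estimation and Section 4 treats testing. All proofs are in Section 5.

We end this introduction with related work. Minimax bounds for the cluster itself are due to Tsybakov (1997); see Brunel (2018) for a survey. Dudley (1982) and Han (2021) give lower bounds for empirical processes over large classes of sets. Neither kind of result limits what an arbitrary estimator of the number $E_f(\lambda)$ can achieve. The closest work on that question is by Butucea, Mougeot and Tribouley (2007). They obtain a logarithmic gain over the plug-in rate in Besov classes, following Lepski, Nemirovski and Spokoiny (1999). Lower bounds in that line of work come from matching moments. We use this standard method in Theorem 3.1(c), where it loses a logarithm, and for $d=3$ it would give less than $n^{-1/2}$.

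Our main bounds use the second moment method (Ingster and Suslina (2003)). Arias-Castro, Donoho and Huo (2006) studied the detection of a smooth curve among uniform points. The idea of hiding a signal along an unpredictable path appears in Arias-Castro, Candès, Helgason and Zeitouni (2008). Here the path becomes a convex hypersurface, across which the signal has to change sign. For $d=3$ we also borrow local nondeterminism from Berman (1973) and the contact set from Aleksandrov's maximum principle (Gilbarg and Trudinger (1983), Chapter 9). The exponent $3/4$ comes from the same balance between scales as in Leighton and Shor (1989).

## 2. Hidden clusters

***General assumptions.*** Throughout, $d\ge3$ and $S=[-\frac12,\frac12]^d$. Points are written $(x,y)$ with $x\in\mathbf R^{d-1}$ and $y\in\mathbf R$. All densities belong to the set $\mathcal F$ of probability densities on $S$ which are bounded by $2$. We use three classes of sets:

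- $\mathcal C$, the closed convex subsets of $S$, including $\emptyset$;
- $\mathcal C_2$, the unions of two sets in $\mathcal C$;
- $\mathbb N_m$, the unions of $m$ sets $A\setminus\operatorname{int}B$ with $A\in\mathcal C$ and $B$ closed and convex.

The last is Polonik's class $\mathbb N_{m,1}(\mathcal C^d)$, restricted to $S$. Statements of the form $\Gamma_f(\lambda)\in\mathbb C$ are meant up to null sets. The letters $c,C$ denote positive constants which do not depend on $n$. Put

$$\rho_n=\begin{cases}n^{-1/2}(\log n)^{3/4},&d=3,\\ n^{-2/(d+1)},&d\ge4,\end{cases}\qquad \bar\rho_n=\begin{cases}n^{-1/2}\log n,&d=3,\\ n^{-2/(d+1)},&d\ge4.\end{cases}$$

Let $P_f$ be the law of the sample, so that $P_1$ is the law of $n$ uniform points. Expectation is denoted by $\mathbf E$.

**Definition:** *A random density $f$ is $\alpha$-hidden if the total variation distance between the mixture $\mathbf EP_f$ and $P_1$ is at most $\alpha$.*

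**Theorem 2.1:** *Let $3\le d\le6$ and $0<\alpha<1$. There are constants $c,C$ such that for all large $n$ there is an $\alpha$-hidden random density $f$, every realization of which has the following properties.*

*(i) $f>1$ on a convex set $K$ and $f<1$ on $S\setminus K$. The set $K$ is the intersection of $S$ with a nonempty family of half-spaces $\{y\le a+b\cdot x\}$, where $|a|,|b|\le1/8$.*

*(ii) $c\rho_n\le E_f(1)\le C\rho_n$.*

*(iii) $\int f(x,y)\,dy=1$ for every $x\in[-\frac12,\frac12]^{d-1}$.*

The next theorem controls the clusters at all levels.

**Theorem 2.2:** *Let $m\ge2$ and $4\le d\le8m-6$. There are $c>0$ and $\alpha_n\to0$ such that for all large $n$ there is an $\alpha_n$-hidden random density $f$, every realization of which satisfies*

$$\Gamma_f(\lambda)\in\mathbb N_m\ \text{ for all }\lambda>0,\qquad E_f(1)-E_{f,\mathcal C}(1)\ge c\rho_n .$$

**Remark:** For $d\ge4$ the function $f-1$ lives in a layer of thickness about $n^{-2/(d+1)}$ along a convex surface whose position and slope are random at every scale. Since $f-1$ changes sign across the layer, two independent copies interact appreciably only where they are nearly tangent, and tangencies are rare.

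For $d=3$ the profile across the surface is a truncation of $-\varepsilon/t$. This is a multiple of the Hilbert transform of a point mass. It therefore has the autocorrelation of a sheet of mass about $\varepsilon$, while it carries an excess mass of about $\varepsilon\log(1/\varepsilon)$.

The restriction $d\le6$ in Theorem 2.1 can be relaxed by at most one dimension.

**Proposition 2.3:** *Let $d\ge8$ and $\tau>0$. There are tests of uniformity whose level tends to $0$ and whose power tends to $1$ uniformly over all $f$ such that $\Gamma_f(1)$ is convex, contains a ball of radius $\tau$, and*

$$E_f(1)\ge n^{-3/(d+4)}\log n .$$

The last quantity is $o(\rho_n)$, and every set $K$ as in Theorem 2.1(i) contains a ball of radius $1/8$. Hence Theorem 2.1 is false for $d\ge8$. We do not decide the case $d=7$.

## 3. Estimating the excess mass

We first recall the upper bound. Uniformly over $\mathcal F$, the metric entropy with inclusion of $\mathcal C$ is at most $C\varepsilon^{-r}$ with $r=(d-1)/2$ (Bronshtein (1976)). A fixed number of unions and differences changes only the constant. Under such an entropy bound, $\mathbf E\|F_n-F\|_{\mathbb C}$ is $O(n^{-1/(1+r)})$ for $r>1$ and $O(n^{-1/2}\log n)$ for $r=1$ (Han (2021), Theorem 2.3 and Remark 2.4; see also Alexander (1984)). Thus, for $\mathbb C=\mathcal C$, $\mathcal C_2$ or $\mathbb N_m$ and all $f\in\mathcal F$,

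$$\mathbf E_f\sup_{\lambda\ge0}|E_{n,\mathbb C}(\lambda)-E_{f,\mathbb C}(\lambda)|\le\mathbf E_f\|F_n-F\|_{\mathbb C}\le C\bar\rho_n. \tag{3.1}$$

A class $\mathbb C$ defines a model at one level and a model at all levels:

$$\mathcal M_1(\mathbb C)=\{f:\Gamma_f(1)\in\mathbb C\},\qquad \mathcal M(\mathbb C)=\{f:\Gamma_f(\lambda)\in\mathbb C\text{ for all }\lambda>0\}.$$

The members of $\mathcal M(\mathcal C)$ are the unimodal densities. For a model $\mathcal M$ let

$$R_n(\mathcal M)=\inf_{\hat E}\ \sup_{f\in\mathcal M}\mathbf E_f|\hat E-E_f(1)|,$$

where the infimum is over all estimators.

**Theorem 3.1:** *The following hold for all large $n$.*

*(a) If $3\le d\le6$, then $c\rho_n\le R_n(\mathcal M_1(\mathcal C))\le C\bar\rho_n$.*

*(b) If $m\ge2$ and $4\le d\le8m-6$, then $c\rho_n\le R_n(\mathcal M(\mathbb N_m))\le C\rho_n$.*

*(c) For every $d\ge4$,*

$$c\rho_n(\log n)^{-(d-1)/(d+1)}\le R_n(\mathcal M(\mathcal C))\le R_n(\mathcal M_1(\mathcal C))\le C\rho_n .$$

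*All upper bounds are attained by the empirical excess mass.*

The densities behind a minimax bound may change with $n$, whereas Polonik's central limit theorem concerns a fixed density. The obstruction persists in that setting.

**Theorem 3.2:** *Let $3\le d\le6$, let $\hat E_n$ be any sequence of estimators, and let $0<\eta_n=o(\rho_n)$. Then there is a fixed $f\in\mathcal M_1(\mathcal C)$ with $|\{f=1\}|=0$ such that*

$$\limsup_{n\to\infty}P_f\big(|\hat E_n-E_f(1)|>\eta_n\big)\ge1/4 .$$

In the plane, a convex cluster and the absence of a flat part at level $1$ suffice for a central limit theorem at that level. For $d=3$ no estimator makes $n^{1/2}(\hat E_n-E_f(1))$ even tight for all such densities.

**Remarks:** (i) A factor $(\log n)^{1/4}$ remains between the bounds in Theorem 3.1(a) for $d=3$. The logarithmic gap in (c) is not closed either.

(ii) We impose no quantitative margin condition. This is the case $\gamma=0$ of Polonik's condition (3.5). We make no claim about smaller models defined by a positive margin exponent or by smoothness.

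## 4. Testing for multimodality

Let $\mathbb D\supset\mathcal C$ and $\Lambda\subset(0,\infty)$. The excess mass statistic and its population version are

$$T_n=\sup_{\lambda\in\Lambda}\,(E_{n,\mathbb D}(\lambda)-E_{n,\mathcal C}(\lambda)),\qquad T(f)=\sup_{\lambda\in\Lambda}\,(E_{f,\mathbb D}(\lambda)-E_{f,\mathcal C}(\lambda)).$$

We test

$$H_0:\ \Gamma_f(\lambda)\in\mathcal C\text{ for all }\lambda\in\Lambda$$

against

$$H_1(t):\ \Gamma_f(\lambda)\in\mathbb D\text{ for all }\lambda\in\Lambda,\ \text{ and }\ T(f)\ge t .$$

**Theorem 4.1:** *Consider one of the two cases*

*(a) $\Lambda=(0,\infty)$, $\mathbb D=\mathbb N_m$, $m\ge2$ and $4\le d\le8m-6$;*

*(b) $\Lambda=\{1\}$, $\mathbb D=\mathcal C_2$ and $3\le d\le6$.*

*For every $\alpha\in(0,1/2)$ there are $c,C$ such that the following holds for large $n$. The test which rejects when $T_n>C\bar\rho_n$ has level $\alpha$, and it has power at least $1-\alpha$ throughout $H_1(3C\bar\rho_n)$. Every test of level $\alpha$ has power at most $2\alpha$ at some density in $H_1(c\rho_n)$.*

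**Examples:** In the plane, Polonik suggests testing unimodality with the class $\mathbb N_{3,2}(\mathcal C^d)$, which allows three convex pieces with two convex holes each. This class contains $\mathbb N_3$ and satisfies (3.1). The same choice therefore has the optimal separation rate $n^{-2/(d+1)}$ for $4\le d\le18$.

In case (b), the alternatives used in the proof have a cluster consisting of two disjoint convex sets.

## 5. Proofs

Notation introduced within a proof is local to it. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(S)$, and $\hat h(\omega)=\int h(t)e^{-i\omega t}dt$.

### Proofs of Section 2:

Let $1+g$ be a random density and let $g'$ be an independent copy of $g$. The likelihood ratio of the mixture has second moment $\mathbf E(1+\langle g,g'\rangle)^n$ under $P_1$, and $1+\langle g,g'\rangle\ge0$. Hence

$$4\,\|\mathbf EP_{1+g}-P_1\|_{TV}^2\le\mathbf Ee^{n\langle g,g'\rangle}-1. \tag{5.1}$$

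***The construction for $d\ge4$.*** Put $k=d-1$ and fix an integer $q\ge1$ with $k\le4q+1$. Constants may depend on $k$ and $q$, but not on the integer $J$ below.

We build a tree of cubes in $\mathbf R^k$. The root $[-\frac12,\frac12]^k$ has height $J$. A cube $Q$ of height $j$ has side $\ell_j$ and centre $x_Q$. Its *core* is the concentric cube of side $(1-\mu_j)\ell_j$, where $\mu_j=(j+2)^{-2}$. If $j\ge1$, the core is divided into $2^k$ equal children of height $j-1$. Since $\prod_{j\ge0}(1-\mu_j)=1/2$, we have

$$2^{j-J-1}\le\ell_j\le2^{j-J},\qquad \ell_j\le\ell_{j+1}/2 .$$

Let $b_Q$ be a smooth function with values in $[0,1]$, equal to $1$ on the core and supported in the interior of $Q$, with $|D^ib_Q|\le C(\mu_j\ell_j)^{-i}$ for $i=1,2$. For a small $\kappa\in(0,1)$ put $h_j=\kappa\mu_j^2\ell_j^2$ and $\delta=h_0$. Define random affine functions

$$a_Q(x)=h_j\Big(\xi_{Q,0}+\ell_j^{-1}\sum_{i=1}^k\xi_{Q,i}\,(x-x_Q)_i\Big),$$

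where the $\xi_{Q,i}$ are independent and have a fixed $C^\infty$ density supported in $[-1,1]$. Let

$$\phi(x)=-\frac{|x|^2}{10k}+\sum_Qa_Q(x)b_Q(x).$$

Finally, let $\theta$ be a smooth function with values in $[0,1]$, supported in the cores of the leaves and equal to $1$ on the concentric cubes of side $\ell_0/2$, with $|D^i\theta|\le C\ell_0^{-i}$ for $i=1,2$. Then $\int\theta\ge4^{-k}$.

The Hessian of $a_Qb_Q$ is bounded by $C\kappa$ and vanishes on the core of $Q$. So at each point at most one of these Hessians is nonzero. Values and gradients are bounded by $C\kappa\ell_j$, which is summable along a branch. Hence $\sum a_Qb_Q$ and $\delta\theta$ have $C^2$-norm at most $C\kappa$. We fix $\kappa$ so small that the functions $\phi+i\delta\theta$, $0\le i\le q+1$, are concave, are bounded by $1/8$ in absolute value, and have tangent planes $a+b\cdot x$ with $|a|,|b|\le1/8$.

The profile across the surface is

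$$\psi=2^{-q-1}\sum_{i=0}^q(-1)^i\binom qi\mathbf 1_{(i,i+1]}.$$

It satisfies $|\psi|\le1/2$, $\int\psi=0$, $\int\psi_+=1/4$ and $|\hat\psi(\omega)|\le\min(1,|\omega|)^q$. Put $\psi_x(t)=\psi(t/(\delta\theta(x)))$, with $\psi_x=0$ if $\theta(x)=0$, and define

$$g(x,y)=\psi_x(y-\phi(x)). \tag{5.2}$$

**Lemma 5.1:** *There is $s_0>0$ such that, whenever $s:=n\ell_0^k\delta\le s_0$,*

$$\log\mathbf Ee^{n\langle g,g'\rangle}\le C(J+2)^C2^{-J}.$$

**Proof:** *Step 1: a recursion.* Let $R_x(t)=\int\psi_x(y)\psi_x(y+t)\,dy$. Then

$$\|R_x\|_\infty\le C\delta,\qquad 0\le\hat R_x(\omega)\le\delta^2\min(1,\delta|\omega|)^{2q}. \tag{5.3}$$

Put $\zeta_Q=a_Q-a_Q'$. For $x\in Q$ let $v_Q(x)$ be the sum of $\zeta_{Q'}(x)$ over the proper descendants $Q'$ of $Q$ which contain $x$. For an affine function $z$ define

$$X_Q(z)=n\int_QR_x\big(z(x)+v_Q(x)\big)\,dx .$$

Where $\theta(x)>0$, we have $b_Q(x)=1$ for every cube containing $x$. Hence $n\langle g,g'\rangle=X_Q(\zeta_Q)$ for the root $Q$. If $Q$ is not a leaf, $X_Q(z)$ is the sum of the independent variables $X_{Q'}(z+\zeta_{Q'})$ over its children. Set

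$$A_Q(z)=\mathbf EX_Q(z),\qquad B_Q(z)=\log\mathbf Ee^{X_Q(z)}-A_Q(z),$$

$$\bar B_Q(z)=\log\mathbf Ee^{X_Q(z+\zeta_Q)}-\mathbf EA_Q(z+\zeta_Q),\qquad V_Q(z)=\operatorname{Var}A_Q(z+\zeta_Q).$$

By Jensen's inequality, $B_Q$ and $\bar B_Q$ are nonnegative. For a leaf $B_Q=0$, and otherwise $B_Q$ is the sum of $\bar B_{Q'}$ over the children.

We integrate over $z(x)=a+b\cdot x$ with respect to $dz=da\,db$. Replacing $a$ by $z(x_Q)$ does not change this measure. So, for $Q$ of height $j$, the law of $\zeta_Q$ has a density bounded by

$$Ch_j^{-k-1}\ell_j^k\le C\mu_j^{-2k-2}\ell_j^{-k-2}. \tag{5.4}$$

*Step 2: mean and variance.* Put $e_j=n\ell_j^k\delta(\delta/h_j)^{2q+1}$. Because $k\le4q+1$,

$$e_j\le Cs(j+2)^{8q+4}2^{j(k-4q-2)}\le Cs(j+2)^{8q+4}2^{-j}. \tag{5.5}$$

Let $Q$ have height $j$, and let $\bar R_x(t)=\mathbf ER_x(t+v_Q(x))$. We claim that

$$\|\bar R_x\|_\infty\le C\delta(\delta/h_j)^{2q+1},\qquad |\widehat{\bar R_x}(\omega)|\le C\delta^2(\delta/h_j)^{2q}\min(1,h_j|\omega|)^{2q}. \tag{5.6}$$

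For $j=0$ this is (5.3). For $j\ge1$ and $\theta(x)>0$, the variable $v_Q(x)$ has an independent summand $h_{j-1}\xi_{Q',0}$, and $h_{j-1}\asymp h_j$. Its characteristic function is therefore bounded by $C(1+h_j|\omega|)^{-2q-2}$. Multiplying by the bound in (5.3) gives the second inequality, and integrating the product over $\omega$ gives the first. In particular,

$$\|A_Q\|_\infty\le Ce_j,\qquad\|V_Q\|_\infty\le Ce_j^2. \tag{5.7}$$

If $H_x(t)$ is bounded and has bounded support, Plancherel's theorem, applied first in $a$ and then in $b$, gives

$$\iint\Big|\int_QH_x(a+b\cdot x)\,dx\Big|^2da\,db=(2\pi)^{k-1}\int_Q\int|\hat H_x(\omega)|^2|\omega|^{-k}\,d\omega\,dx .$$

We have $V_Q(z)\le\mathbf E(A_Q(z+\zeta_Q)-A_Q(z))^2$. Apply the identity, for fixed $\zeta_Q$, to $H_x(t)=n(\bar R_x(t+\zeta_Q(x))-\bar R_x(t))$. On $Q$ we have $|e^{i\omega\zeta_Q(x)}-1|\le C\min(1,h_j|\omega|)$. So (5.6) yields

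$$\begin{aligned}\int V_Q\,dz&\le Cn^2\ell_j^k\delta^4(\delta/h_j)^{4q}\int\min(1,h_j|\omega|)^{4q+2}|\omega|^{-k}d\omega\\ &\le Ce_j^2h_j^{k+1}\ell_j^{-k}\le Ce_j^2\ell_j^{k+2}.\end{aligned} \tag{5.8}$$

The integral over $\omega$ converges because $1<k<4q+3$.

*Step 3: induction on the height.* By (5.5) and (5.7), $\|A_Q\|_\infty\le1/4$ for all $Q$ if $s_0$ is small. Assume that $\|B_Q\|_\infty\le1/4$ for all cubes of height at most $j$. This is true for $j=0$.

For such a cube put $W=(A_Q+B_Q)(z+\zeta_Q)$. Conditioning on $\zeta_Q$ shows that $\mathbf Ee^{X_Q(z+\zeta_Q)}=\mathbf Ee^W$. Since $|W-\mathbf EW|\le1$, we have $\log\mathbf Ee^W\le\mathbf EW+\operatorname{Var}W$. Using $B_Q^2\le B_Q/4$ we obtain

$$\bar B_Q(z)\le2\,\mathbf EB_Q(z+\zeta_Q)+2V_Q(z). \tag{5.9}$$

Let $\gamma_i$ be the maximum of $\ell_i^{-k-2}\int B_Q\,dz$ over the cubes of height $i$. Integrate (5.9), use (5.8), and sum over the $2^k$ children. For $i\le j$ this gives

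$$\gamma_{i+1}\le2^k2^{-k-2}(2\gamma_i+Ce_i^2)\le\gamma_i/2+Ce_i^2 .$$

As $\gamma_0=0$ and $\sum2^ie_i^2\le Cs^2$, it follows that $\gamma_j\le Cs^22^{-j}$. For $Q$ of height $j$, (5.4), (5.7) and (5.9) now give

$$\|\bar B_Q\|_\infty\le C\mu_j^{-2k-2}\gamma_j+Ce_j^2\le Cs^2(j+2)^C2^{-j}.$$

The constants do not depend on $j$. For small $s_0$ the right side is at most $2^{-k}/4$, and the induction continues. At the root,

$$\log\mathbf Ee^{n\langle g,g'\rangle}\le\|A_Q\|_\infty+\bar B_Q(0),$$

which proves the lemma. ❑

We take for $J$ the smallest integer with $n2^{-J(k+2)}\le s_0$. Then $s\le s_0$, $J\to\infty$ and $\delta\asymp n^{-2/(d+1)}$. By (5.1), the density $1+g$ is $\alpha_n$-hidden with $\alpha_n\to0$.

**Proof of Theorem 2.2:** Take $q=2m-2$, so that $k\le4q+1$ means $d\le8m-6$. Let $f=1+g$ with $g$ from (5.2). The sets $K_i=S\cap\{y\le\phi+i\delta\theta\}$, $0\le i\le q+1$, are convex and nested. On each layer $K_{i+1}\setminus K_i$ the density is constant. It exceeds $1$ on the $m$ layers with even $i$, is below $1$ on the $m-1$ layers with odd $i$, and equals $1$ elsewhere.

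A cluster at a level above $1$ is thus a union of at most $m$ layers. A cluster at a level in $(0,1]$ is $S$ with at most $m-1$ layers removed. Both belong to $\mathbb N_m$.

A convex set meets the vertical line over $x$ in an interval. This interval misses layer $0$, or misses layer $2$, or contains the section of layer $1$. In each case the integral of $g$ over it falls short of $\int g_+(x,y)\,dy$ by at least $2^{-q-1}\delta\theta(x)$. Integration over $x$ gives $E_f(1)-E_{f,\mathcal C}(1)\ge c\delta$. ❑

***The construction for $d=3$.*** Let $D\subset\mathbf R^2$ be the closed disc of radius $1/4$ about the origin, and let $Z_0=\{(1,0),(-1,0)\}$. For a finite set $Z\supset Z_0$, let $r_1(x,Z)\le r_2(x,Z)$ be the distances from $x$ to the nearest and the second nearest point of $Z$. Given $x_1,\dots,x_N\in D$, put $Z_i=Z_0\cup\{x_1,\dots,x_i\}$.

**Lemma 5.2:** *For all $N\ge1$,*

$$\int_{D^N}\prod_{i=1}^N\frac{dx_i}{r_1(x_i,Z_{i-1})\,r_2(x_i,Z_{i-1})}\le C^NN!\,.$$

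**Proof:** Define $\Psi(Z)=\#Z+\int_Dr_2(w,Z)^{-2}dw$. Writing $r_i=r_i(x,Z)$, we show that

$$\Psi(Z\cup\{x\})\le\Psi(Z)+C\big(1+\log(r_2/r_1)\big), \tag{5.10}$$

$$\int_Dr_1^{-3/2}r_2^{-1/2}\,dx\le C\,\Psi(Z). \tag{5.11}$$

Suppose that adding $x$ reduces the second nearest distance at $w$ to $r'$. The closed disc of radius $r'$ about $w$ then contains $x$ and a point of $Z$. Hence $r'\ge\max(|w-x|,r_1/2)$. Also $r_2(w,Z)\le|w-x|+r_2$. The integral in $\Psi$ therefore increases by at most

$$2\pi\int_0^\infty\big[\max(t,r_1/2)^{-2}-(t+r_2)^{-2}\big]\,t\,dt\le5\pi+2\pi\log(2r_2/r_1),$$

as one sees by splitting at $t=r_2$. This proves (5.10).

Where $r_1\ge r_2/3$, the integrand in (5.11) is at most $Cr_2^{-2}$. Where $r_1<r_2/3$, let $z$ be the nearest point of $Z$ and let $t_z$ be its distance from the rest of $Z$. Then $|r_2-t_z|\le r_1$, so $r_2\asymp t_z$ and $|x-z|\le t_z/2$. Each $z$ thus contributes at most

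$$Ct_z^{-1/2}\int_{|x-z|\le t_z/2}|x-z|^{-3/2}dx\le C .$$

This proves (5.11).

Now let $\tau_i=\log(r_2/r_1)$, evaluated at $(x_i,Z_{i-1})$, and let $\tau=\sum_i\tau_i$. By (5.10) and the inequality $t^N\le2^NN!\,e^{t/2}$,

$$\prod_{i=1}^N\Psi(Z_{i-1})\le C^N(N+\tau)^N\le C^NN!\,e^{\tau/2}.$$

The integrand of the lemma is therefore at most

$$C^NN!\prod_{i=1}^N\frac{r_1(x_i,Z_{i-1})^{-3/2}\,r_2(x_i,Z_{i-1})^{-1/2}}{\Psi(Z_{i-1})}.$$

Integrate over $x_N,\dots,x_1$ in this order, using (5.11) each time. ❑

Fix a small $s>0$ and put

$$\sigma=(\log n)^{-1/2},\qquad\varepsilon=s\,n^{-1/2}(\log n)^{-1/4},$$

so that $n\varepsilon^2=s^2\sigma$. With independent standard normal coefficients define

$$u(x)=\sigma\sum_{\nu\in\mathbf Z^2}w_\nu^{-1/2}\big(\xi_\nu\cos(\nu\cdot x)+\tilde\xi_\nu\sin(\nu\cdot x)\big),\qquad w_\nu=(1+|\nu|^2)^3(1+\varepsilon|\nu|^2)^2 .$$

Since $\sum|\nu|^2w_\nu^{-1/2}<\infty$, the field $u$ is almost surely $C^2$. For large $n$, with constants not depending on $s$,

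$$\mathbf E\|u\|_\infty\le C\sigma,\qquad\mathbf E|D^2u(x)|^2\le C\sigma^2\sum_\nu|\nu|^4w_\nu^{-1}\le C\sigma^2\log(1/\varepsilon)\le C. \tag{5.12}$$

**Lemma 5.3:** *Let $u'$ be an independent copy of $u$, let $p(t)=2\varepsilon/(\pi(t^2+4\varepsilon^2))$, and let $L=\int_Dp(u(x)-u'(x))\,dx$. Then $\mathbf EL^N\le N!\,(C/\sigma)^N$ for all $N\ge1$, with an absolute constant $C$.*

**Proof:** Let $v=u-u'$, fix distinct points $x_1,\dots,x_N\in D$, and evaluate $r_1,r_2$ at $(x_i,Z_{i-1})$. By Lemma 5.2 it suffices to prove

$$\mathbf E\big[p(v(x_i))\mid v(x_1),\dots,v(x_{i-1})\big]\le C/(\sigma r_1r_2). \tag{5.13}$$

If $r_2^2<\varepsilon$, this follows from $p\le1/\varepsilon$ and $\sigma\le1$.

Otherwise let $z$ be the point of $Z_{i-1}$ nearest to $x_i$. Let $\beta$ be a fixed smooth function supported in the open unit disc, with $\beta(0)=1$, and put

$$h(x)=\frac{(x-z)\cdot(x_i-z)}{r_1}\ \beta\Big(\frac{x-x_i}{r_2}\Big).$$

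Then $h(x_i)=r_1$ and $h=0$ on $Z_{i-1}$. Since $r_2\le5/4$, the support of $h$ lies in $(-\pi,\pi)^2$. Moreover $\|D^lh\|_2\le Cr_2^{2-l}$ for $l\le5$. The Fourier coefficients of $h$ therefore satisfy

$$\sum_\nu w_\nu|h_\nu|^2\le C(r_2^{-2}+\varepsilon^2r_2^{-6})\le Cr_2^{-2}.$$

For any real $c_1,\dots,c_{i-1}$, the Cauchy–Schwarz inequality applied to the Fourier series gives

$$r_1^2=\Big(h(x_i)-\sum_{l<i}c_lh(x_l)\Big)^2\le Cr_2^{-2}\sigma^{-2}\operatorname{Var}\Big(v(x_i)-\sum_{l<i}c_lv(x_l)\Big).$$

So the conditional law of $v(x_i)$ is normal with standard deviation at least $c\sigma r_1r_2$. Since $\int p=1$, (5.13) follows. ❑

**Proof of Theorem 2.1:** It suffices to find an $(\alpha/2)$-hidden density $1+g$, and a set $K$ of the form described in (i), such that

$$|g|\le\tfrac12,\qquad g\ge0\text{ on }K,\qquad g\le0\text{ off }K,\qquad\int g(x,y)\,dy=0,\qquad\int g_+\asymp\rho_n .$$

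Indeed, for $d\le6$ we have $S\cap\{y\le-\frac13\}\subset K\subset\{y\le\frac13\}$. So the length $l(x)$ of the vertical section of $K$ lies in $(0,1)$. Then $f=1+g+n^{-2}(\mathbf 1_K-l(x))$ satisfies (i)–(iii). The added term changes the law of the sample by at most $1/n$ in total variation.

For $d=4,5,6$, take (5.2) with $q=1$ and $K=S\cap\{y\le\phi+\delta\theta\}$. Here $\int g_+=\frac\delta4\int\theta\asymp\rho_n$.

Now let $d=3$, and put $\phi(x)=-|x|^2+u(x)$. This function need not be concave. Let $G$ be the set of $x\in D$ such that $|\nabla\phi(x)|\le1/8$ and the tangent plane at $x$ lies above $\phi$ on all of $D$.

*The set $G$ is large.* Fix a small $\eta>0$. By (5.12) and the equivalence of Gaussian moments, the event

$$\mathcal E=\Big\{\|u\|_\infty\le\tfrac1{100},\ \int_D(\det D^2\phi)^2\le C_\eta\Big\}$$

has probability at least $1-\eta$ for a suitable $C_\eta$ and large $n$. Suppose that $\mathcal E$ occurs and $|b|\le1/8$. The function $\phi(x)-b\cdot x$ is at least $-1/100$ at the origin. On $\partial D$ it is at most $-1/16+1/32+1/100<-1/100$. Its maximum over $D$ is thus attained at an interior point, which belongs to $G$. Hence $\nabla\phi(G)$ contains the disc of radius $1/8$, and the area formula gives

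$$\pi/64\le\int_G|\det D^2\phi|\le(C_\eta|G|)^{1/2}.$$

So $|G|\ge c_\eta$ on $\mathcal E$.

Let $K$ be the part of $S$ lying below all tangent planes at points of $G$. On $\mathcal E$ these planes satisfy $|a|\le1/16+1/100+1/32<1/8$. For $x\in G$ the vertical section of $K$ is $[-\frac12,\phi(x)]$.

*The profile.* Let $\chi$ be smooth and even, with values in $[0,1]$, equal to $1$ on $[-\frac18,\frac18]$ and supported in $[-\frac14,\frac14]$. Put

$$\psi_0(t)=-\frac{\varepsilon t}{t^2+\varepsilon^2},\qquad\psi=\chi\psi_0,\qquad g(x,y)=\mathbf 1_G(x)\,\psi(y-\phi(x)),$$

and give $u$ its conditional law on $\mathcal E$. The function $\psi$ is odd, is bounded by $1/2$, and is nonnegative on $(-\infty,0]$. Also

$$\int g_+=|G|\int\psi_+\asymp\varepsilon\log n=s\rho_n .$$

It remains to show that $1+g$ is hidden.

*The second moment.* We have $|\hat\psi_0(\omega)|=\pi\varepsilon e^{-\varepsilon|\omega|}$. The function $\psi_0-\psi$ and its derivative have $L_2$-norm at most $C\varepsilon$. Its Fourier transform therefore has $L_1$- and $L_2$-norm at most $C\varepsilon$. Fourier inversion of $|\hat\psi|^2$ gives

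$$R(t):=\int\psi(y)\psi(y+t)\,dy\le\pi^2\varepsilon^2p(t)+C\varepsilon^2 .$$

Consequently,

$$n\langle g,g'\rangle=n\int_{G\cap G'}R\big(u(x)-u'(x)\big)\,dx\le\pi^2s^2\sigma L+Cs^2 .$$

Removing the conditioning costs a factor $(1-\eta)^{-2}$. By Lemma 5.3,

$$\mathbf Ee^{n\langle g,g'\rangle}\le(1-\eta)^{-2}e^{Cs^2}\sum_{N\ge0}(Cs^2)^N .$$

This is at most $1+\alpha^2$ if $\eta$ and $s$ are small. Now apply (5.1). ❑

**Proof of Proposition 2.3:** In this proof $x$ denotes a point of $\mathbf R^d$, and constants depend on $d$ and $\tau$. Put $t=n^{-3/(d+4)}\log n$ and $g=f-1$ on $S$. Then $|g|\le1$ and $\int|g|\ge2t$. Let the cluster $K$ contain the ball of radius $\tau$ about $x_0$, and put

$$p(x)=\inf\{a>0:x-x_0\in a(K-x_0)\}-1 .$$

This function is convex and $\tau^{-1}$-Lipschitz, and $K=\{p\le0\}$. Its Laplacian is a nonnegative measure $\mu$ with $\mu(K)\le C$. By homogeneity, for $a>-1$,

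$$\mu\{p\le a\}=(1+a)^{d-1}\mu(K),\qquad|\{p\le a\}|=(1+a)^d|K| .$$

So, for bounded $a>0$, both measures give mass at most $Ca$ to $\{|p|\le a\}$. In particular,

$$-\int gp=\int|g||p|\ge ct^2 .$$

For a dyadic subcube $Q$ of $S$ with side $\ell$, let $p_Q$ be an affine function supporting $p$ at the centre $x_Q$. Let $B_Q$ be the circumscribed ball, of radius $r$. Then

$$0\le p-p_Q\le C_0\ell\ \text{ on }Q,\qquad\int_Q(p-p_Q)\le C\ell^2\mu(B_Q).$$

For the second bound, note that $p-p_Q\le(x-x_Q)\cdot\nabla(p-p_Q)$ by convexity. Integration by parts shows that the integral of the right side over $B_Q$ equals $\frac12\int_{B_Q}(r^2-|x-x_Q|^2)\,d\mu$.

Starting from $S$, divide a cube into its $2^d$ dyadic children as long as $\min_Q|p|<2C_0\ell$ and $\ell>2^{-J}$. The balls $B_Q$ of generation $j$ have bounded overlap and lie in $\{|p|\le C2^{-j}\}$. Therefore

$$\sum_{Q\text{ of generation }j}\int_Q(p-p_Q)\le C8^{-j}. \tag{5.14}$$

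Let $w=p_Q$ on each terminal cube. If $\min_Q|p|\ge2C_0\ell$, then $-gw\ge|g||p|/2$ on $Q$. The other terminal cubes have generation $J$, and on them $-gw\ge|g||p|-(p-p_Q)$. Choose $J$ so that $8^{-J}$ is comparable to a sufficiently small multiple of $t^2$. Then $-\langle g,w\rangle\ge ct^2$.

Write $w=\sum_{j=0}^Jw_j$. Here $w_0=p_S$, and for $j\ge1$ the function $w_j$ equals $p_Q-p_{\text{parent of }Q}$ on the cubes of generation $j$ and vanishes elsewhere. We have $\|w_j\|_\infty\le C2^{-j}$ and, by (5.14), $\|w_j\|_1\le C8^{-j}$. Thus $\|w_j\|_2\le C4^{-j}$.

Let $\Pi_j$ be the orthogonal projection onto the functions which have integral zero and are affine on each dyadic cube of side $2^{-j}$. Since $\int g=0$, we have $|\langle g,w_j\rangle|\le\|\Pi_jg\|_2\|w_j\|_2$. So some $j\le J$ satisfies $\|\Pi_jg\|_2\ge ct^24^j/\log n$. For this $j$, since $d\ge8$,

$$n2^{-jd/2}\|\Pi_jg\|_2^2\ge\frac{c\,nt^42^{-J(d-8)/2}}{(\log n)^2}\ge\frac{c\,nt^{(d+4)/3}}{(\log n)^2}\ge c(\log n)^2 .$$

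Let $W_j$ be the U-statistic of order two whose kernel is the kernel of $\Pi_j$. Its mean is $\|\Pi_jg\|_2^2$. Since $f\le2$ and $\Pi_j$ has rank at most $(d+1)2^{jd}$, its variance is at most $C(2^{jd}n^{-2}+\|\Pi_jg\|_2^2n^{-1})$.

Reject uniformity if $nW_j>2^{jd/2}\log n$ for some $j\le J$. By Chebyshev's inequality, the level is $O(1/\log n)$ and the power tends to $1$ uniformly. ❑

### Proofs of Section 3:

**Proof of Theorem 3.1:** The upper bounds follow from (3.1).

(a), (b) The uniform density lies in both models and has excess mass $0$ at level $1$. Theorems 2.1 and 2.2 provide $\frac12$-hidden densities in the respective models with $E_f(1)\ge c\rho_n$. For any estimator,

$$P_1(\hat E>c\rho_n/2)+\mathbf EP_f(\hat E\le c\rho_n/2)\ge1/2 .$$

Its maximal risk is thus at least $c\rho_n/8$.

(c) Let $B$ be the ball of radius $1/4$ about the origin, and let $v=(\log n)/n$. A cap of $B$ with volume $v$ has diameter of order $v^{1/(d+1)}$. So $B$ has $2N$ disjoint caps of volume $v$, with $N\asymp v^{-(d-1)/(d+1)}$. Group them in pairs, let $B_0$ be the rest of $B$, and put $\tau=|B_0|/(2(1-|B|))$. Then $c\le\tau\le1/2$.

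For $t\in[-1,1]^N$, let $f_t$ equal $3/2$ on $B_0$ and $1-\tau$ on $S\setminus B$. On the two caps of pair $i$, let it equal $1+\tau t_i$ and $1-\tau t_i$. This is a density. Each of its clusters is $S$, or $\emptyset$, or $B$ with some caps cut off. Hence $f_t\in\mathcal M(\mathcal C)$, and

$$E_{f_t}(1)=|B_0|/2+\tau v\sum_i|t_i| .$$

For every even $M$ there are laws $\nu_0,\nu_1$ on $[-1,1]$ with the same first $M$ moments and with $\int|t|\,d(\nu_1-\nu_0)\ge c/M$ (Cai and Low (2011), Lemma 1, together with Bernstein's bound for the polynomial approximation of $|t|$). Take $M=2\lceil6\log n\rceil$, and draw $t$ from $\nu_0^N$ or from $\nu_1^N$.

The likelihood is a product over $i$ of polynomials in $t_i$, whose degrees are the numbers of observations in the pairs. The two mixture densities therefore agree unless some pair contains more than $M$ observations. This has probability at most $N(2env/M)^M\to0$.

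The two prior means of $E_{f_t}(1)$ differ by at least

$$cNv/M\asymp\rho_n(\log n)^{-(d-1)/(d+1)} .$$

The prior standard deviations are at most $vN^{1/2}$, which is of smaller order. Comparing $\hat E$ with the midpoint of the two means gives the result as before. ❑

**Proof of Theorem 3.2:** Let $\mathcal P$ consist of the densities $f$ for which there is $K\in\mathcal C$ with $f\ge1$ a.e. on $K$ and $f\le1$ a.e. off $K$. By Blaschke's selection theorem, $\mathcal P$ is closed in $L_1$, and so it is a complete metric space.

Call $f_0\in\mathcal P$ *simple* if $K$ can be chosen as a $d$-dimensional polytope $K_0$ in the interior of $S$, with $f_0=1$ in a neighbourhood of $\partial K_0$. Simple densities are dense. To see this, approximate $K$ by $K_0$ in measure, replace $f$ by $1$ on $K\,\Delta\,K_0$ and near $\partial K_0$, and scale down $(f-1)_+$ or $(f-1)_-$ to restore the total mass.

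Mixing a simple density with $1+\mathbf 1_{K_0}-|K_0|$ shows that the densities with $|\{f=1\}|=0$ are also dense. They form a $G_\delta$, because $f\mapsto|\{f=1\}|$ is upper semicontinuous, and they belong to $\mathcal M_1(\mathcal C)$.

The sets

$$\mathcal A_M=\{f\in\mathcal P:\ P_f(|\hat E_n-E_f(1)|>\eta_n)\le1/4\text{ for all }n\ge M\}$$

are closed, since each of these probabilities is lower semicontinuous in $f$. By Baire's theorem it suffices to show that no $\mathcal A_M$ has an interior point.

Suppose that one does. It then has a simple interior point $f_0$. Take a vertex of $K_0$ and an invertible affine map $\Phi$ which sends $(0,-1)$ to this vertex and satisfies

$$\Phi^{-1}K_0\subset\{y\le-1-|x|\}.$$

After a homothety about the vertex, $\Phi S$ is so close to the vertex that $f_0=1$ on $\operatorname{conv}(K_0\cup\Phi S)\setminus K_0$.

Take $f$ and $K$ from Theorem 2.1 with $\alpha=1/4$. Let $\tilde f=f\circ\Phi^{-1}$ on $\Phi S$ and $\tilde f=f_0$ elsewhere. Every half-space in Theorem 2.1(i) contains the cone above. Hence $\operatorname{conv}(K_0\cup\Phi K)$ meets $\Phi S$ exactly in $\Phi K$, and this convex set shows that $\tilde f\in\mathcal P$. Moreover,

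$$\|\tilde f-f_0\|_1\le C\rho_n,\qquad E_{\tilde f}(1)-E_{f_0}(1)=|\Phi S|\,E_f(1)\ge c\rho_n .$$

For large $n$, every $\tilde f$ thus lies in $\mathcal A_M$. The event $\{|\hat E_n-E_{f_0}(1)|\le\eta_n\}$ then has probability at least $3/4$ under $f_0$ and at most $1/4$ under every $\tilde f$.

Now transform each observation independently. With probability $|\Phi S|$ apply $\Phi$ to it, and otherwise replace it by a draw from $f_0$ conditioned on $S\setminus\Phi S$. This turns $f$ into $\tilde f$ and the uniform density into $f_0$. Hence $\|\mathbf EP_{\tilde f}-P_{f_0}\|_{TV}\le1/4$, a contradiction. ❑

### Proofs of Section 4:

**Proof of Theorem 4.1:** We have $|T_n-T(f)|\le2\|F_n-F\|_{\mathbb D}$, and $T(f)=0$ under $H_0$. The first assertion follows from (3.1) and Markov's inequality.

The uniform density satisfies $H_0$. For the second assertion it therefore suffices to find an $\alpha$-hidden random density with values in $H_1(c\rho_n)$. In case (a), Theorem 2.2 provides one.

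In case (b), take $f$ from Theorem 2.1 and put $f^*(x,y)=f(x,\frac12-2|y|)$. The map $(x,y)\mapsto(x,\pm(\frac12-y)/2)$, with a random sign, turns $f$ into $f^*$ and preserves the uniform law. Hence $f^*$ is $\alpha$-hidden. Since $K\subset\{y\le\frac13\}$, the cluster $\Gamma_{f^*}(1)$ is a union of two disjoint convex sets.

Put $e(x)=\int(f(x,y)-1)_+\,dy$. By Theorem 2.1(i) and (iii), the vertical line over $x$ splits into three intervals on which $f^*-1$ has signs $+,-,+$ and integrals $e(x)/2$, $-e(x)$, $e(x)/2$. The integral of $f^*-1$ over any interval of this line is thus at most $e(x)/2$. It follows that $E_{f^*,\mathcal C}(1)\le E_f(1)/2$, whereas $E_{f^*,\mathcal C_2}(1)=E_f(1)$. So $T(f^*)\ge c\rho_n$. ❑

## References

Alexander, K.S. (1984). Probability inequalities for empirical processes and a law of the iterated logarithm. *Ann. Probab.* **12** 1041–1067.

Arias-Castro, E., Candès, E.J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36** 1726–1757.

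Arias-Castro, E., Donoho, D.L. and Huo, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.* **34** 326–349.

Berman, S.M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* **23** 69–94.

Bronshtein, E.M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17** 393–398.

Brunel, V.-E. (2018). Methods for estimation of convex sets. *Statist. Sci.* **33** 615–632.

Butucea, C., Mougeot, M. and Tribouley, K. (2007). Functional approach for excess mass estimation in the density model. *Electron. J. Statist.* **1** 449–472.

Cai, T.T. and Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

Dudley, R.M. (1982). Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrsch. verw. Gebiete* **61** 355–368.

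Gayraud, G. (1997). Estimation of functionals of density support. *Math. Methods Statist.* **6** 26–46.

Gilbarg, D. and Trudinger, N.S. (1983). *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, Berlin.

Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* **49** 2642–2671. Numbering as in arXiv:1905.12823.

Hartigan, J.A. (1987). Estimation of a convex density contour in two dimensions. *J. Amer. Statist. Assoc.* **82** 267–270.

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9** 161–187.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

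Müller, D.W. and Sawitzki, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86** 738–746.

Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters – an excess mass approach. *Ann. Statist.* **23** 855–881. Numbering as in the Heidelberg preprint.

Tsybakov, A.B. (1997). On nonparametric estimation of density level sets. *Ann. Statist.* **25** 948–969.
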